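\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}[lemma]{Proposition}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\Res}{\operatorname{Res}}
\begin{document}

\title{Tracy-Widom laws for all $\beta$ at the Douglas-Kazakov transition of type $BC$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The partition function of two-dimensional Yang-Mills theory and the distribution of the largest GUE eigenvalue have third order transitions whose crossovers are governed by the same Painlev\'e II equation. We extend this correspondence to every Dyson index $\beta>0$, for the $\beta$-deformed Yang-Mills sum attached to the root system $BC_N$. After division by an explicit exponential and by a constant independent of the area, this sum has a double scaling limit at the Douglas-Kazakov point. For one value of the boundary parameter, which at $\beta=1,2,4$ gives heat traces of Grassmannians, the limit is exactly the Tracy-Widom distribution of index $4/\beta$. In that case we also find the critical law of the number of empty rows of the random Young diagram. The proof replaces orthogonal polynomials by an average characteristic polynomial, and Painlev\'e II by a linear parabolic equation on the half-line.
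\end{abstract}

\section{Introduction}

The Gaussian $\beta$-ensemble is the gas of $N$ real charges with density proportional to $\prod_{i<j}|\mu_i-\mu_j|^\beta e^{-\frac\beta4\sum\mu_i^2}$. The variable $N^{1/6}(\mu_{\max}-2\sqrt N)$ has a limiting distribution function $F_\beta$. This was proved by Tracy and Widom for $\beta=1,2,4$ \cite{TW}, and by Ram\'irez, Rider and Vir\'ag for all $\beta>0$ \cite{RRV}. We use this normalization for every $\beta$.

A discrete version of the $\beta=2$ gas occurs in gauge theory. The partition function of $U(N)$ Yang-Mills theory on a sphere of area $A$ is $\sum_R(\dim R)^2e^{-AC_2(R)/2N}$. Douglas and Kazakov \cite{DK} found that it has a third order transition at $A=\pi^2$, where the density of charges reaches the maximum allowed by the lattice. Gross and Matytsin \cite{GM} used orthogonal polynomials to derive the Painlev\'e II equation in the window $A-\pi^2=O(N^{-2/3})$. Nadal and Majumdar \cite{NM} carried that method over to the GUE with a hard wall, and identified $F_2$ as the counterpart of the double scaling limit of the gauge theory. They noted that the method is tied to $\beta=2$.

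Here we show that the correspondence itself is not tied to $\beta=2$. Every Tracy-Widom law is the crossover function of a Douglas-Kazakov transition.

\vspace{0.2cm}
\noindent{\bf The model:} Fix $\theta=\beta/2>0$ and a boundary parameter $g>0$. Let $b\ge\max(0,\frac{g-\theta}2)$, and put
\[
n=\theta N+b,\qquad a_0=b+\tfrac\theta2,\qquad a_1=a_0+1-g .
\]
To a partition $\lambda_1\ge\dots\ge\lambda_N\ge0$ we attach the charges $\ell_i=\lambda_i+\theta(N-i)+a_0$ and the weight
\begin{equation}\label{dim}
d(\lambda)\propto\prod_i\frac{\ell_i\,\Gamma(\ell_i+a_0)\Gamma(\ell_i+a_1)}{\Gamma(\ell_i+1-a_0)\Gamma(\ell_i+1-a_1)}\prod_{i<j}Q(\ell_i-\ell_j)Q(\ell_i+\ell_j),
\end{equation}
where $Q(u)=u\,\Gamma(u+\theta)/\Gamma(u+1-\theta)$ and $d(0)=1$. Since $Q(u)\sim u^\beta$, this is a lattice gas of index $\beta$. Let $C_2(\lambda)$ be $\sum\ell_i^2$ minus its value at $\lambda=0$. The partition function is
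\begin{equation}\label{Z}
Z_{N,b}(A)=\sum_\lambda W(\lambda),\qquad W(\lambda)=d(\lambda)\,e^{-\frac{A}{4n}C_2(\lambda)} .
\end{equation}

The weight \eqref{dim} is the Plancherel weight of the Heckman-Opdam polynomials of type $BC_N$ \cite{HS}. Up to the normalization of $A$, the sum \eqref{Z} contains the following cases.
\newline$\diamond$ For $\theta=1$ and $(g,b)=(\frac32,\frac12)$ or $(\frac12,0)$, it is Yang-Mills theory on the sphere with group $Sp(2N)$ or $SO(2N+1)$.
\newline$\diamond$ For $\theta=g=1$ and $b=0$ or $\frac12$, it is Yang-Mills theory on the projective plane with group $U(2N)$ or $U(2N+1)$ \cite{CS}.
\newline$\diamond$ For $g=\theta=\frac12,1,2$ and $2b=\theta(M-2N+1)-1\ge0$, it is the heat trace of the Grassmannian of $N$-planes in $\mathbb R^M$, $\mathbb C^M$, $\mathbb H^M$.

\vspace{0.2cm}
\noindent{\bf Results:} The critical window is described by
\begin{equation}\label{scal}
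A=\pi^2\Big(1+\frac{s}{2n^{2/3}}\Big),\qquad L=\frac4\pi\,n^{2/3},\qquad\omega=\frac{b^2}{L^2}.
\end{equation}
The regular part of the partition function is
\begin{gather}
Z^{\rm reg}=\exp\Big[\frac{n^2}\theta\Big(\frac A{12}-\ln A\Big)-\frac{\mathfrak c\,n^{1/3}s}{2\theta}-\frac{s^3}{12\theta}\Big],\label{Zreg}\\
\mathfrak c=\theta-g+(1-\theta)\Big(\frac12+2\int_0^1\xi^2\cot\big(\pi\sqrt{1-\xi^2}\big)\,d\xi\Big).\nonumber
\end{gather}

\begin{theorem}\label{T1}
Fix $\beta,g,T>0$. There are constants $C_{N,b}>0$, independent of $s$, such that as $N\to\infty$
\[
Z_{N,b}(A)=C_{N,b}\;Z^{\rm reg}\;\mathcal F_{\theta,g}(s-\omega)\,(1+o(1)),
\]
uniformly for $|s|\le T$ and $\max(0,\frac{g-\theta}2)\le b\le TN^{2/3}$. The positive continuous function $\mathcal F_{\theta,g}$ is defined in Theorem \ref{T3}. For $g=\theta$ it is the Tracy-Widom distribution function $F_{4/\beta}$.
\end{theorem}

Thus the real, complex and quaternionic Grassmannians give the GSE, GUE and GOE laws respectively. The Tracy-Widom law can also be seen in the random diagram.

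\begin{theorem}\label{T2}
Let $g=\theta$, and fix $b\ge0$ and $s\in\mathbb R$. Draw $\lambda$ with probability $W(\lambda)/Z_{N,b}(A)$. Then for every $r>0$
\[
\lim_{N\to\infty}\Pb\Big(\#\{i\le N:\lambda_i=0\}\ge\frac{rL}{\theta}\Big)=\frac{F_{4/\beta}(s-r^2)}{F_{4/\beta}(s)} .
\]
\end{theorem}

The role of Painlev\'e II is played by the equation
\begin{equation}\label{PDE}
\theta\,\partial_s\psi=x\psi''+g\psi'-x(x+s)\psi,\qquad x>0,\ s\in\mathbb R,
\end{equation}
where primes denote $x$-derivatives. Let $\|\cdot\|$ be the norm of $L^2(x^{g-1}dx)$, and let
\[
\mathcal Q_s(f)=\int_0^\infty\big[xf'^2+(x+s/2)^2f^2\big]x^{g-1}dx,\qquad\mathcal V=\{f:\|f\|^2+\mathcal Q_0(f)<\infty\}.
\]
We call a positive solution $\psi\in L^\infty_{\rm loc}(\mathbb R;\mathcal V)$ \emph{admissible} if it has two properties. First,
\[
\theta\,\partial_s\langle\psi,f\rangle=\tfrac{s^2}4\langle\psi,f\rangle-\mathcal Q_s(\psi,f)\qquad\text{for all }f\in\mathcal V,
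\]
which expresses that there is no flux at $x=0$. Second, $\mathcal Q_s(\psi)=O(|s|^{1/2})\|\psi\|^2$ as $s\to-\infty$.

\begin{theorem}\label{T3}
For all $\theta,g>0$, equation \eqref{PDE} has exactly one admissible solution up to a constant factor. The limit
\begin{equation}\label{Fdef}
\mathcal F_{\theta,g}(s)=\lim_{x\to\infty}\frac{\psi(x,s)}{\phi(x,s)},\qquad\phi=x^{p}\,e^{-\frac23x^{3/2}-s\sqrt x},\qquad p=\frac{\theta-g}2-\frac14,
\end{equation}
exists, and it is positive and continuous. For $g=\theta$ the constant factor can be chosen so that $\mathcal F_{\theta,\theta}=F_{2/\theta}$.
\end{theorem}

We do not compute $C_{N,b}$. We also do not treat the $\beta$-deformation of $U(N)$ on the sphere, for a reason given in Section \ref{sec:concl}.

\vspace{0.2cm}
\noindent{\bf Earlier work:} For $\beta=2$, Forrester, Majumdar and Schehr \cite{FMS} related the Yang-Mills sums to nonintersecting Brownian motions and found $F_1$ for the symplectic group. Rigorous critical asymptotics were then obtained by Liechty \cite{L}, Baik and Liu \cite{BL}, and Liechty and Wang \cite{LW}. These works rely on determinants. Refined Yang-Mills theories have been studied in the planar limit \cite{KSS}. For lattice gases of general index, Gaussian fluctuations \cite{BGG} and Tracy-Widom fluctuations at a regular edge \cite{GH} are known. The regularity assumptions of those papers fail at the Douglas-Kazakov point. We know of no earlier double scaling limit at such a point for general $\beta$.

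Several ingredients are borrowed. Our recursion is a form of Nekrasov's equation \cite{N,BGG}, which was adapted to quadratic lattices in \cite{DKn}. We extract moment bounds from it in the manner of \cite{C,GH,BMP}. Averages of characteristic polynomials are known to solve quantized Painlev\'e equations \cite{Nag}. A different parabolic equation for $F_\beta$ is due to Bloemendal and Vir\'ag \cite{BV}, and Wang and Xu \cite{WX} recently gave a matrix Painlev\'e II representation for even $\beta$.

The reason for the index $4/\beta$ is simple. Near the origin the lattice is almost full, and the few holes are about $L$ apart. Their squared positions behave as a continuous gas of index $4/\beta$ pressed against a wall. The transition occurs when this gas leaves the wall. We make this rigorous by following one positive observable, the average characteristic polynomial of the holes.

Section \ref{sec:not} introduces the holes, and Section \ref{sec:rec} derives the recursion. Section \ref{sec:rig} bounds the fluctuations at the critical point. Section \ref{sec:pde} studies \eqref{PDE} and applies it to the Gaussian ensembles. Section \ref{sec:ds} proves the theorems.

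\section{Notations and scaling}\label{sec:not}

The parameters range as in Theorem \ref{T1}, so $b=O(L)$. Constants $C,c$ may depend on $\theta,g,T$. We set $t=A/2n$ and $\delta=(1-\theta)/2$. An error is \emph{negligible} if it is smaller than every power of $1/n$.

\subsection{Holes}

Let $\lambda'$ be the conjugate partition and $h_k=n-\theta\lambda_k'+k-\frac12$ for $k\ge1$. The rods $[\ell_i-\frac\theta2,\ell_i+\frac\theta2]$ and the holes $[h_k-\frac12,h_k+\frac12]$ tile $[b,\infty)$. Let $\mathcal H$ be the union of the holes, and let $\varrho$ be the indicator of $\mathbb R\setminus(\mathcal H\cup-\mathcal H)$. Then
\begin{equation}\label{mom}
\int\varrho=2n,\qquad\int\xi^2\varrho(\xi)\,d\xi=2\theta\,C_2(\lambda)+\tfrac23n^3 .
\end{equation}
Write $z_i=\ell_i+\frac12$. Adding a box to row $i$, when this is possible, moves one hole from $z_i+\frac\theta2$ to $z_i-\frac\theta2$. By \eqref{dim},
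\begin{equation}\label{ratio}
\frac{W(\lambda+e_i)}{W(\lambda)}=e^{-tz_i}\frac{(\ell_i+1)(\ell_i+a_0)(\ell_i+a_1)}{\ell_i(\ell_i+1-a_0)(\ell_i+1-a_1)}\prod_u\frac{(u+1)(u+\theta)}{u(u+1-\theta)},
\end{equation}
where $u$ runs over the numbers $\ell_i\pm\ell_j$ with $j\ne i$.

Put $g_*=\min(g,\frac12)$, $X=n^{\epsilon_0}$ and $x_0=X^{-2/g_*}$. The small exponent $\epsilon_0>0$ is fixed in Section \ref{sec:ds}. With $y_k=(h_k^2-b^2)/L^2>0$, define
\begin{equation}\label{Sdef}
S(x)=\sum_k\frac1{x+y_k}-\frac{tL^2}4,\qquad
D_x=e^{-\int_x^XS}=e^{tL^2(X-x)/4}\prod_k\frac{x+y_k}{X+y_k}.
\end{equation}
For $x\in[x_0,X]$, let $\Pb_x$ be the law proportional to $WD_x$. In particular $\Pb_X$ is the original law. Write $Y_x=b^2-L^2x$. Adding a box to row $i$ multiplies $D_x$ by $\tau(z_i)$, where
\begin{equation}\label{tau}
\tau(z)=\frac{\nu(z)}{\nu(-z)},\quad\nu(z)=\frac{(z+\theta/2)^2-Y_X}{(z+\theta/2)^2-Y_x},\quad0\le1-\tau(z_i)\le\frac{2\theta z_i}{(z_i+\theta/2)^2-b^2}.
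\end{equation}

Let $n_*=\lfloor n\ln^2n\rfloor$. The event $\lambda_1\ge n_*$ has negligible $\Pb_x$-probability. To see this, remove a box from the last row of maximal length. This map is at most $N$ to one. In \eqref{ratio}, the factors with $u<0$ are at most $1$. The positive $u$ are $\theta$-separated and at least $\theta$, so their factors contribute at most $n^C$. The removal therefore multiplies $WD_x$ by at least $n^{-C}e^{c\ln^2n}$.

From now on all sums, including $Z$, are restricted to $\lambda_1\le n_*$. The event $\lambda_1=n_*$ remains negligible.

We write $\Xi\prec B$, or $\Xi=O_\prec(B)$, if $\Pb_x(|\Xi|>n^\epsilon B)$ is negligible for every $\epsilon>0$, uniformly in all parameters. The random variables below are bounded by powers of $n$, and so are their derivatives in the spectral parameter. Hence such estimates pass to expectations, and they hold simultaneously for all values of that parameter.

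\subsection{The semicircle}

Let $\varrho_0=\frac t{2\pi}\sqrt{(r_0^2-\xi^2)_+}$ with $r_0=4n/\sqrt A$. It has mass $2n$ and maximum $\sqrt A/\pi$. Define
\[
U(z)=\int\frac{\varrho(\xi)d\xi}{z-\xi}-\frac{tz}2,\qquad U_0(z)=-\frac t2\sqrt{z^2-r_0^2},\qquad\Delta=U-U_0 .
\]
Then $U_0^2=t^2z^2/4-A$. At infinity $\Delta=m_2z^{-3}+O(z^{-5})$, where
\begin{equation}\label{m2}
m_2=2\theta\,C_2(\lambda)+\tfrac23n^3-8n^3/A .
\end{equation}

\begin{lemma}\label{glob}
We have $\Delta(z)\prec n^{-1/2}$ at distance at least $n/2$ from $[-2n_*,2n_*]$.
\end{lemma}

\begin{proof}
Let $\mathcal D(f)=-\iint\ln|\xi-\xi'|f(\xi)f(\xi')$ and $\mathcal I(f)=\frac t{4\theta}\int\xi^2f+\frac1{2\theta}\mathcal D(f)$. Stirling's formula gives $\ln Q(u)=2\theta\ln u+O(1/u)$. It also shows that the logarithm of the one-body factor in \eqref{dim} is $2\int_{-b}^b\ln(\ell_i+\xi)d\xi+O(\ln n)$. The oscillation of $\ln D_x$ over $\lambda$ is at most $\sum_k\ln(1+XL^2/(k-\frac12)^2)=O(n)$. Hence
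\[
\ln(WD_x)={\rm const}-\mathcal I(\varrho)+O(n\ln^Cn).
\]
The variational conditions for the semicircle give $\mathcal I(\varrho)-\mathcal I(\varrho_0)\ge\frac1{2\theta}\mathcal D(\varrho-\varrho_0)$.

Next we exhibit one configuration of low energy. Let $\varrho_c\le1$ be the semicircle with $A=\pi^2$. It satisfies $\mathcal I(\varrho_c)-\mathcal I(\varrho_0)=O(n^{2/3})$ and $\int_0^b(1-\varrho_c)=O(1)$. Define $\xi_i$ by $\int_0^{\xi_i}\varrho_c=\theta(N-i)+a_0$, and take $\lambda_i=\lfloor\int_0^{\xi_i}(1-\varrho_c)\rfloor$. For this partition $\varrho-\varrho_c$ has a bounded primitive, supported in $|\xi|\le Cn$. So $\mathcal I(\varrho)-\mathcal I(\varrho_c)=O(n\ln n)$.

There are only $e^{O(n\ln n)}$ configurations, and therefore $\mathcal D(\varrho-\varrho_0)\prec n$. On functions of mean zero, $\mathcal D$ is a multiple of the squared $\dot H^{-1/2}$ norm. The function $1/(z-\xi)$, cut off on scale $n$ outside $[-2n_*,2n_*]$, has $\dot H^{1/2}$ norm $O(1/n)$. The lemma follows.
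\end{proof}

\section{Recursion relations}\label{sec:rec}

\subsection{Adding a box}

The function $e^U$ is meromorphic. Indeed, if $[e',e]$ runs over the components of the support of $\varrho$, then
\begin{equation}\label{herg}
e^{U(\zeta)+t\zeta/2}=\prod\frac{\zeta-e'}{\zeta-e}=1+\sum_e\frac{r_e}{\zeta-e},\qquad r_e>0,\quad\sum_er_e=2n .
\end{equation}
For $\zeta^2\notin[b^2,\infty)$ it can be written in terms of the holes:
\begin{equation}\label{sig}
e^{U(\zeta)}=-e^{2\zeta\sigma(\zeta^2)},\qquad\sigma(Y)=\int_{\mathcal H}\frac{d\xi}{\xi^2-Y}-\frac t4 .
\end{equation}
Set $\varpi(z)=(z-b-\delta)(z+b+\delta+\theta-g)=z^2+(\theta-g)z-\Pi$, so that $\Pi=b^2+O(L)$. Our basic function is
\[
K(z)=\varpi(z)\,\frac{1+e^{U(z-\delta)}}{z-\delta}.
\]
It is regular at $z=\delta$, because $e^{U(0)}=-1$ unless $b=0$, and in that case $\varpi(\delta)=0$. A pole of $e^U$ at $\zeta=b$ is cancelled by $\varpi$. So the poles of $K$ are the points $z_i$ for the rows where a box can be added, and the points $\frac12-\ell_i$ for the rows where a box can be removed. From the product in \eqref{herg},
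\begin{align*}
c_i:=\Res_{z_i}K_\lambda&=\theta e^{-t(z_i-\delta)/2}\frac{(\ell_i+a_0)(\ell_i+a_1)}{\ell_i}\prod_u\frac{u+\theta}u,\\
\Res_{-z_i}K_{\lambda+e_i}&=-\theta e^{t(z_i+\delta)/2}\frac{(\ell_i+1-a_0)(\ell_i+1-a_1)}{\ell_i+1}\prod_u\frac{u+1-\theta}{u+1}.
\end{align*}
Comparison with \eqref{ratio} gives the recursion
\begin{equation}\label{rev}
W(\lambda)\Res_{z_i}K_\lambda+W(\lambda+e_i)\Res_{-z_i}K_{\lambda+e_i}=0 .
\end{equation}
For a deterministic function $k$, let $P[k]=\sum k(z)\Res_zK$, summed over the poles of $K$. If $k$ on these poles and $\Phi(\lambda)$ are polynomially bounded, then \eqref{rev} yields
\begin{equation}\label{ibp}
\E_x\big[\Phi\,P[k]\big]=\E_x\sum_ic_i\big[k(z_i)\Phi(\lambda)-\tau(z_i)k(-z_i)\Phi(\lambda+e_i)\big],
\end{equation}
up to a negligible term coming from $\lambda_1=n_*$.

Write $r_i$ for the residue $r_e$ at $e=z_i-\delta$, and $\nabla_i\Phi=\Phi(\lambda+e_i)-\Phi(\lambda)$.

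\begin{lemma}\label{stein}
Let $k$ be even and $\Xi=P[k]$, with $k,\Xi$ polynomially bounded. Suppose that $\sum_ir_i|k(z_i)|\prec B$ and $\max_iz_i|\nabla_i\Xi|\prec B$, for a deterministic $B\ge n^{-C}$. Then $\Xi\prec B$.
\end{lemma}

\begin{proof}
We have $c_i\le r_i\,\varpi(z_i)/(z_i-\delta)$ and $0<\varpi(z_i)\le C[(z_i+\frac\theta2)^2-b^2]$. With \eqref{tau} this gives $c_i\le Cz_ir_i$ and $c_i(1-\tau(z_i))\le Cr_i$. Take $\Phi=\bar\Xi|\Xi|^{2q-2}$ in \eqref{ibp}. For each $\epsilon>0$, up to a negligible term,
\[
\E_x|\Xi|^{2q}\le n^\epsilon\,\E_x\big[B|\Xi|^{2q-1}+B^2(|\Xi|+B)^{2q-2}\big].
\]
H\"older's inequality gives $\E_x|\Xi|^{2q}\le C_q(n^\epsilon B)^{2q}$ for every $q$.
\end{proof}

\subsection{Contour integrals}

Define the even functions
\begin{gather}
R(z)=\frac{K(z)-K(-z)}z=\sum_\pm\frac{\varpi(\pm z)}{z(z\mp\delta)}\big(1+e^{\pm U(z\mp\delta)}\big),\label{R}\\
H=\frac{2\pi^2\sinh U_0}{U_0(U_0^2+\pi^2)}=2\prod_{k\ge2}\Big(1+\frac{U_0^2}{\pi^2k^2}\Big),\qquad G=\frac{2+2\cosh U_0}H .\nonumber
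\end{gather}
In $H$ we have divided out the pair of zeros of $\sinh U_0$ that collide at the transition. The other zeros are imaginary, with $|z|>2.1n$. In the strip $|{\rm Im}\,z|\le2n$ we have
\[
1/|H|\le C(1+|z|/n)^3e^{-t|{\rm Re}\,z|/2}.
\]
Expanding in $U_0^2+\pi^2$ gives, for $|z|^2\le CXL^2$,
\begin{equation}\label{Gloc}
H=1+O(Xn^{-2/3}),\qquad\frac{L^2}4G=\Big(\frac{z^2}{L^2}-\frac s2\Big)^2+O(X^3n^{-2/3}).
\end{equation}

For $j=1,2$, let $\Gamma_j$ be the boundary of the rectangle $|{\rm Re}\,z|\le(2+j)n_*$, $|{\rm Im}\,z|\le jn$. For $z$ on or inside $\Gamma_1$, put
\[
k_z(\zeta)=\frac2{(\zeta^2-z^2)H(\zeta)},\qquad
\mathcal A(z)=\frac1{2\pi i}\oint_{\Gamma_2}k_zK\,d\zeta=\frac1{2\pi i}\oint_{\Gamma_2}\frac{R(\zeta)}{H(\zeta)}\frac{\zeta\,d\zeta}{\zeta^2-z^2}.
\]
With $P(z)=P[k_z]$, the residue theorem gives
\begin{equation}\label{dec}
R/H=\mathcal A-P .
\end{equation}

Let $\Delta_j\prec n^{-1/2}$ be the supremum of $|\Delta|$ within distance $n/2$ of $\Gamma_j$. On $\Gamma_j$, the prefactors in \eqref{R} equal $1-\Pi/z^2\pm(\delta+\theta-g)/z+O(n^{-5/3})$. Taylor's formula then gives, on $\Gamma_j$,
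\begin{equation}\label{macro}
\frac RH=\Big(1-\frac\Pi{z^2}\Big)\Big(G+\frac{U_0(U_0^2+\pi^2)}{\pi^2}\Delta\Big)+\frac{E_1}H+O_\prec(\Delta_j^2+n^{-5/3}).
\end{equation}
Here
\[
E_1=-2\delta\,U_0'\cosh U_0+\frac{2(\delta+\theta-g)}z\sinh U_0
\]
is deterministic, and $E_1/H\prec1/n$. The term linear in $\Delta$ is analytic outside $\Gamma_2$ and tends to $\mu=-t^3m_2/8\pi^2$ at infinity. So it contributes exactly $\mu$ to the Cauchy integral, and
\begin{equation}\label{A}
\mathcal A(z)=G(z)-\Pi\,\frac{G(z)-G(0)}{z^2}+\mu+\mathcal B(z).
\end{equation}
The function $\mathcal B$ is the Cauchy integral of the last two terms of \eqref{macro}. It satisfies
\begin{equation}\label{B}
\mathcal B\prec1/n,\qquad\mathcal B(z)-\mathcal B(0)\prec|z|^2/n^3 .
\end{equation}

We will need the contribution of $E_1$ to $\mathcal B(0)$. Replacing $A$ by $\pi^2$ changes it by $O(n^{-5/3})$. At $A=\pi^2$, set $z=4n\xi/\pi$, so that $U_0=-\pi\sqrt{\xi^2-1}$. Collapsing the contour onto $[-1,1]$ gives
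\begin{equation}\label{c}
\frac1{2\pi i}\oint\frac{E_1}H\frac{dz}z=\frac\pi{4n}\oint\big[(\delta+\theta-g)U_0-\delta\pi^2\xi^2\coth U_0\big]\frac{d\xi}{2\pi i}=\frac{\pi^2\mathfrak c}{8n}.
\end{equation}

\section{Fluctuations at the critical point}\label{sec:rig}

For $w>0$, write $\eta=w/n$ and
\[
v(w)=2w\,\sigma(-w^2),\qquad v_0(w)=\pi-\sqrt{A+A^2\eta^2/16}.
\]
Then $U(iw)=-i\pi+iv$ and $U_0(iw)=-i\pi+iv_0$. The function $v(w)/w$ is decreasing. For $w\le n$ we have $-2.5<-tw/2\le v\le\pi$, so that $2-2\cos v\asymp v^2$. Also
\begin{equation}\label{v0}
v_0=-2w^2/L^3+O(1/L+\eta^4).
\end{equation}

\begin{proposition}\label{rig}
We have $v(w)-v_0(w)\prec1/w$ for $L\le w\le n$. Moreover $\mu\prec1/n$ and $\Delta_2\prec1/n$.
\end{proposition}

\begin{proof}
We start from the assumption that, for some deterministic $\Lambda\in[1/L,1]$,
\begin{equation}\label{hyp}
v(w)\prec\Lambda_w:=\eta^2+\Lambda\qquad(L\le w\le2n).
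\end{equation}
This is trivial for $\Lambda=1$. We will show that it improves itself.

\emph{Step 1: an approximate equation.} Let $L\le w\le n$. Subtract the values of $v/w$ at $w$ and at $2w$. Do the same for $w^{-1}\sin(v+tw/2)$, which by \eqref{herg} equals $\sum_er_e/(e^2+w^2)$. This gives
\begin{equation}\label{two}
\int_{\mathcal H}\frac{w^2\,d\xi}{(\xi^2+w^2)^2}\prec\frac{\Lambda_w}w,\qquad\sum_i\frac{r_i\,w^2}{(z_i^2+w^2)^2}\prec\frac{\Lambda_w}w .
\end{equation}
By the first bound, $J(\zeta)=2\zeta\sigma(\zeta^2)$ satisfies $J\prec\Lambda_w$ in the disc $|\zeta-iw|\le w/2$. In particular $J'\prec\Lambda_w/w$ near $iw$. The prefactors in \eqref{R} are $1+\Pi/w^2+O(1/w)$, and so
\begin{equation}\label{Rloc}
R(iw)=(1+\Pi/w^2)(2-2\cos v)+O_\prec(\Lambda_w/w).
\end{equation}

In the same disc $\nabla_iJ=O(1/(z_i^2+w^2))$. The variations of the two terms of \eqref{R} cancel up to a factor $O_\prec(\Lambda_w+1/w)$, and $1/w\le\Lambda$. Hence $\nabla_iR(iw)\prec\Lambda_w/(z_i^2+w^2)$.

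On $\Gamma_2$ we have $\nabla_iU=O(n^{-2})$. Therefore $\nabla_i\mathcal A\prec n^{-2}$, and $\nabla_i[\mathcal A(iw)-\mathcal A(0)]\prec\eta^2n^{-2}$.

Now let $w\le w'\le\min(2w,n)$ and $\Xi=P(iw)-P(iw')$. By \eqref{dec} and the preceding bounds, $z_i\nabla_i\Xi\prec\Lambda_w/w$. The kernel of $\Xi$ is at most $Cw^2/(z^2+w^2)^2$ on the real axis. Lemma \ref{stein} and \eqref{two} give $\Xi\prec\Lambda_w/w$. Summing over dyadic scales,
\begin{equation}\label{tel}
P(iw)-P(iL)\prec\Lambda/L+\eta/n .
\end{equation}
Insert \eqref{A}, \eqref{B}, \eqref{Rloc} and \eqref{tel} into \eqref{dec}, and use $G(0)=O(L^{-2})$. With the random constant $h=\mu+\mathcal B(0)-P(iL)$, we obtain
\begin{equation}\label{key}
\Big(1+\frac\Pi{w^2}\Big)\frac{2\cos v_0-2\cos v}{H(iw)}=h+O_\prec\Big(\frac\Lambda L+\frac\eta n\Big),\qquad L\le w\le n .
\end{equation}

\emph{Step 2: the constant $h$.} Fix a small $\epsilon>0$ and let $\eta_*=(n^\epsilon\Lambda/L)^{1/4}$, $w_*=n\eta_*$. Then $w_*\ge cn^{\epsilon/4}L$. Outside a negligible event, the error in \eqref{key} is $o(\eta^4+\eta_*^4)$, and $v(n)<0$ by Lemma \ref{glob}. For $w_*\le w\le n$, \eqref{key} becomes
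\[
2-2\cos v=(1+o(1))(2-2\cos v_0)+(1+o(1))H(iw)\,h,
\]
where $2-2\cos v_0\asymp\eta^4$ and $H\asymp1$. Taking $w=w_*$ gives $h\ge-C\eta_*^4$.

Suppose that $h\ge C_1\eta_*^4$ with $C_1$ large. Then $v$ does not vanish on $[w_*,n]$, so it is negative there. Since $v/w$ decreases, $|v(2w_*)|\ge2|v(w_*)|$. Both values are $o(1)$, because $v\ge-tw/2$. Between $w_*$ and $2w_*$ the left side therefore grows by a factor at least $4-o(1)$, while the right side grows by a factor at most $2$. This contradiction proves $|h|\le C\eta_*^4$.

\emph{Step 3: iteration.} Now \eqref{key} gives $|v|\le C(\eta^2+\eta_*^2)$ on $[L,n]$. So \eqref{hyp} holds with $\sqrt{\Lambda/L}$ in place of $\Lambda$. Iterating, it holds with $\Lambda=1/L$. In particular $h\prec L^{-2}$.

Take $\Lambda=1/L$ in Step 2. For $\eta\ge C\eta_*$, the function $v$ does not vanish and is negative, so $|\cos v-\cos v_0|\ge c\eta^2|v-v_0|$. Then \eqref{key} gives $v-v_0\prec(L^{-2}+\eta/n)/\eta^2\le C/w$. For smaller $\eta$ we use $|v|+|v_0|\le C\eta_*^2\le Cn^\epsilon/w$. This proves the first claim.

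\emph{Step 4: the macroscopic scale.} For $z\in\Gamma_1$ we have $|k_z|\le Cn^{-2}$ on the real axis and $\nabla_iP(z)\prec n^{-2}$. Since $\sum r_i\le2n$, Lemma \ref{stein} gives $P(z)\prec1/n$. This includes the point $z=in$. By \eqref{tel} we get $P(iL)\prec1/n$, and hence $\mu\prec1/n$.

Finally we compare \eqref{macro} with \eqref{dec} and \eqref{A} on $\Gamma_1$. The result is $U_0(U_0^2+\pi^2)\Delta\prec1/n$, so $\Delta\prec1/n$ on $\Gamma_1$. The maximum principle extends this bound to the exterior of $\Gamma_1$.
\end{proof}

We draw two consequences. The first identifies the derivative of the free energy. By \eqref{scal}, \eqref{Zreg} and \eqref{m2},
\[
\mathcal M:=\theta\,\partial_s\ln\frac W{Z^{\rm reg}}=\frac{s^2}4+\frac{\mathfrak c\,n^{1/3}}2-\frac{\pi^2m_2}{16n^{5/3}} .
\]
Proposition \ref{rig} shows that $m_2\prec n^2$ and that the error in \eqref{macro} on $\Gamma_2$ is $O_\prec(n^{-5/3})$. Combining \eqref{Gloc}, \eqref{A}, \eqref{B} and \eqref{c}, we find for $z^2=Y_y$ with $|y|\le X$
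\begin{equation}\label{AM}
\frac{L^2}4\mathcal A(z)=y(y+s-\omega)+\mathcal M+O_\prec(X^Cn^{-1/3}).
\end{equation}

The second consequence concerns $S$. For ${\rm Re}\,\xi\ge x_0/4$ and $|\xi|\le4X$, the midpoint rule gives
\begin{equation}\label{mid}
L^2\sigma(Y_\xi)=S(\xi)+O(X^C/L).
\end{equation}
Let $f(\xi)=S(\xi)+\sqrt\xi$. Proposition \ref{rig} and \eqref{v0} give $f(\xi)\prec\xi^{-1/2}$ for $1+\omega\le\xi\le4X$, provided $\epsilon_0$ is small. Taking a difference of two values of $S$, we deduce
\begin{equation}\label{Sb}
|S(1)|+\sum_k(1+y_k)^{-2}\prec1 .
\end{equation}
Hence $\xi S(\xi)\prec1$ for bounded $\xi>0$, and $S\prec X^C$ in the region of \eqref{mid}.

In the same way $S'\prec X^{-1/2}$ on $[X/4,2X]$, and so $f'''\prec X^{-5/2}$ there. Interpolating between the bounds on $f$ and $f'''$ gives $f'\prec X^{-7/6}$ on $[X/2,X]$. Treating $y\le X/2$ and $y\ge X/2$ separately, we obtain for $0<y\le X$
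\begin{equation}\label{div}
\frac{XS(X)-yS(y)}{X-y}=-\sqrt X-\frac y{\sqrt X+\sqrt y}+O_\prec(X^{-1/6}).
\end{equation}

\section{The limiting equation}\label{sec:pde}

\subsection{Uniqueness}

\begin{lemma}\label{uniq}
Any two admissible solutions of \eqref{PDE} are proportional.
\end{lemma}

\begin{proof}
Multiply both solutions by $e^{-s^3/12\theta}$ and call them $\psi_1,\psi_2$. Then $\theta\partial_s\langle\psi_i,\psi_j\rangle=-2\mathcal Q_s(\psi_i,\psi_j)$. Their Gram determinant $\mathcal G$ satisfies $\theta\partial_s\mathcal G\le-2E(s)\mathcal G$, where $E(s)$ is the infimum of $\mathcal Q_s(f_1)+\mathcal Q_s(f_2)$ over orthonormal pairs.

Put $u=-s/2$ and $x=u+u^{1/4}\xi$, and let $u\to\infty$. After this rescaling, normalized functions with $\mathcal Q_s\le C\sqrt u$ are precompact in $L^2(d\xi)$. The form $\mathcal Q_s/\sqrt u$ tends to that of the oscillator $-\partial_\xi^2+\xi^2$, whose lowest eigenvalues are $1$ and $3$. By lower semicontinuity $E\ge(4-o(1))\sqrt u$. So $\theta\partial_s\mathcal G\le-7\sqrt u\,\mathcal G$ for large $u$.

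Next, fix a large $M\ge10$ and set $\kappa=(1-\xi^2/M^2)_+$, $f=\kappa^{M^2/2}$. A direct calculation shows that, where $\kappa>0$,
\[
\frac{f_{\xi\xi}}f-\xi^2+1\ge\frac{M^2(1-\kappa)^2-3(1-\kappa)}{\kappa^2}\ge-\frac14+\frac1{8\kappa^2}.
\]
As a function of $(x,s)$, $f$ therefore satisfies, for large $u$,
\[
\theta\partial_sf+xf''+gf'-(x-u)^2f\ge-\tfrac32\sqrt u\,f,
\]
since the additional terms are $o(\sqrt u)\kappa^{-2}f$. Hence $\theta\partial_s\ln\langle\psi_i,f\rangle\ge-\frac32\sqrt u$. The quantity $\mathcal J=\mathcal G/(\langle\psi_1,f\rangle\langle\psi_2,f\rangle)^2$ then obeys $\theta\partial_s\mathcal J\le-\sqrt u\,\mathcal J$.

On the other hand, we have $\mathcal Q_s(\psi_i)\le C\sqrt u\|\psi_i\|^2$. If $M$ is large enough, half of $\|\psi_i\|^2$ comes from $|\xi|\le M/2$, where $\psi_i$ is also controlled in $H^1$. By positivity, $\|\psi_i\|\le u^C\langle\psi_i,f\rangle$. So $\mathcal J$ grows at most polynomially as $s\to-\infty$. Together with the differential inequality, this forces $\mathcal J=0$ for very negative $s$. Uniqueness for the forward problem completes the proof.
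\end{proof}

\subsection{A convergence criterion}

For a function $S$, write
\[
\mathcal T(x,y)=yS(y)^2+(1-\theta)yS'(y)+(g-\theta)S(y)+\theta\,\frac{xS(x)-yS(y)}{x-y}.
\]
On the diagonal, $\mathcal T(x,x)=x(S^2+S')+gS$.

Consider a sequence of smooth positive functions $\psi_N(x,s)$ on intervals $x_0\le x\le X$, with $x_0\to0$ and $X\to\infty$. Put $m=\psi_N'/\psi_N$. We assume the following, uniformly for $s$ in compact sets.

\begin{itemize}
\item[(A)] For each $(x,s)$ there is a real random $C^1$ function $S$, with expectation denoted $\E_x$, such that $m=\E_xS(x)$ and $\psi_N''/\psi_N=\E_x(S^2+S')(x)$. Uniformly for $x,y\in[x_0,X]$,
\[
\theta\,\partial_s\ln\psi_N(x,s)=\E_x\mathcal T(x,y)-V_N(y,s)+o(1).
\]
\item[(B)] $V_N\to x(x+s)$ locally uniformly, and $V_N+\frac{s^2}4\ge\frac34(x+\frac s2)^2-1$ for large $N$.
\item[(C)] $x_0^{g_*}m(x_0)\to0$.
\item[(D)] For $x\ge M_0$ there are positive functions $\phi_N$ with the following properties. They converge locally uniformly to a function which is asymptotic to $\phi$ as $x\to\infty$. With $\tilde m=\phi_N'/\phi_N$,
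\begin{gather*}
\theta\partial_s\phi_N=x\phi_N''+g\phi_N'-(V_N+O(1))\phi_N,\qquad\partial_s\ln\phi_N=\tilde m+O(1),\\
-Cx\le\tilde m\le-\sqrt x/2,\qquad m(X)-\tilde m(X)\to0 .
\end{gather*}
\end{itemize}

\begin{proposition}\label{crit}
Under (A)--(D), an admissible solution exists, and the limit $\mathcal F$ in \eqref{Fdef} exists and is positive and continuous. Moreover $\chi_N=\psi_N/\phi_N$ satisfies
\[
\chi_N(X,s)/\chi_N(X,0)\to\mathcal F(s)/\mathcal F(0)
\]
locally uniformly in $s$.
\end{proposition}

\begin{proof}
Taking $y=x$ in (A) gives
\begin{equation}\label{apde}
\theta\partial_s\psi_N=x\psi_N''+g\psi_N'-(V_N+o(1))\psi_N .
\end{equation}

\emph{Step 1: lower bounds on the time derivative.} The other values of $y$ give inequalities of Li-Yau type \cite{LY}. Let $f$ be a smooth bump supported in $(0,\infty)\setminus\{x\}$, with $\int f^2=1$. Integrate (A) against $f(y)^2dy$. Integrate the term $S'$ by parts and complete the square in $S(y)$. We get
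\[
\theta\partial_s\ln\psi_N\ge\int\Big[\frac{\theta x\,m}{x-y}-y(y+s)\Big]f^2dy-C\int\Big[yf'^2+\frac{f^2}y+\frac{yf^2}{(x-y)^2}\Big]dy-o(1).
\]
With $f$ supported in $(1,2)$, this gives
\begin{equation}\label{LY1}
\theta\partial_s\ln\psi_N\ge\theta\,(1+O(1/x))\,m-C\qquad(x\ge3).
\end{equation}

Next let $u=\max(-s/2,100)$. Take $f$ supported where $u^{1/4}<|y-u|<2u^{1/4}$, on the side of $u$ opposite to $x$. Then $|x-y|\ge u^{1/4}+|x-u|$, so the term containing $m$ is at least $-\frac12xm^2-C\sqrt u$. Thus
\begin{equation}\label{LY2}
\theta\partial_s\ln\psi_N\ge\tfrac{s^2}4-\tfrac12xm^2-C_*(s)\qquad(x_0\le x\le X).
\end{equation}
Here $C_*$ is locally bounded, independent of $N$, and $O(|s|^{1/2})$ as $s\to-\infty$.

\emph{Step 2: convergence at finite $x$.} In this step norms are taken on $[x_0,X]$. The Cauchy-Schwarz inequality gives the trace bound
\begin{equation}\label{tr}
x^gf(x)^2\le Cx^{g_*}\big(\|f\|^2+\mathcal Q_s(f)\big),\qquad x\le1 .
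\end{equation}
Multiply \eqref{apde} by $\psi_Nx^{g-1}$ and integrate by parts. The boundary term at $X$ is negative by (D). The one at $x_0$ is $o(\|\psi_N\|^2+\mathcal Q_s(\psi_N))$ by (C) and \eqref{tr}. Comparing with \eqref{LY2} and using (B), we obtain
\[
\mathcal Q_s(\psi_N)\le C(1+C_*(s))\|\psi_N\|^2,\qquad\partial_s\ln\|\psi_N\|=O(1).
\]

Normalize $\|\psi_N(\cdot,0)\|=1$. The sequence is then bounded in $\mathcal V$, and by \eqref{apde} it is weakly equicontinuous in $s$. So a subsequence converges locally uniformly on $(0,\infty)\times\mathbb R$. The energy bound and \eqref{tr} prevent loss of norm at $\infty$ and at $0$.

Test \eqref{apde} against any $f\in\mathcal V$ of bounded support. The boundary term at $x_0$ tends to zero by (C) and \eqref{tr}. So the limit $\psi$ solves the weak equation. It is positive by the strong maximum principle, and it inherits the energy bound. Thus it is admissible, and by Lemma \ref{uniq} the whole sequence converges.

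\emph{Step 3: from finite $x$ to $X$.} By (D) and \eqref{apde},
\begin{equation}\label{chi}
\theta\partial_s\chi_N=x\chi_N''+B\chi_N'+O(1)\chi_N,\qquad B=g+2x\tilde m\le-\tfrac12x^{3/2},
\end{equation}
for $x\ge M$ with $M$ large. Let $j=\chi_N'/\chi_N$, and fix a small $\epsilon>0$. For large $N$ we have $|j(X)|<\epsilon$.

Wherever $j>0$, \eqref{LY1} and (D) give $\partial_s\ln\chi_N\ge-C$, and hence $x(j'+j^2)+Bj\ge-C$. Let $\bar\jmath=C_1x^{-3/2}+\epsilon e^{x-X}$ with $C_1$ large. At a point where $j=\bar\jmath$ we have $j'\ge\frac14\sqrt x\,\bar\jmath-C/x>\bar\jmath\,'$. Since $j(X)<\bar\jmath(X)$, it follows that $j<\bar\jmath$ on $[M,X]$. Therefore
\begin{equation}\label{up}
\chi_N(x,s)\le e^{2C_1M^{-1/2}+\epsilon}\chi_N(M,s),\qquad M\le x\le X .
\end{equation}

For a lower bound, let $s_0=s-M^{-1/4}$ and let $\chi_*$ be the minimum of $\chi_N(M,\cdot)$ on $[s_0,s]$. For $s'\in[s_0,s]$, consider
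\[
\underline\chi(x,s')=\chi_*e^{-C_2(s'-s_0)}\Big[1-e^{-\sqrt M(s'-s_0)/8\theta}\big(2-\sqrt{M/x}\big)-\epsilon e^{x-X}\Big].
\]
If $C_2$ is large, this is a strict subsolution of \eqref{chi} wherever it is positive. It lies below $\chi_N$ at $s'=s_0$ and at $x=M$. A first contact at $x=X$ would give $j(X)\le-\epsilon$, which is excluded. So $\chi_N\ge\underline\chi$, and
\begin{equation}\label{low}
\chi_N(X,s)\ge(1-\epsilon-o_M(1))\,\chi_* ,
\end{equation}
where $o_M(1)\to0$ as $M\to\infty$, uniformly in $N$.

\emph{Step 4: the limit at infinity.} By \eqref{up}, $\chi=\psi/\phi$ is bounded for large $x$, locally uniformly in $s$. In the variable $\rho=x^{-1/2}$ it solves
\[
\theta\partial_s\chi=\tfrac14\rho^4\chi_{\rho\rho}+(1+O(\rho^2))\chi_\rho+c(\rho,s)\chi .
\]
All coefficients are polynomials in $\rho$ and $s$; the value of $p$ is the one that removes a term $1/\rho$ from $c$. The associated diffusion depends continuously on its starting point down to $\rho=0$, and it is positive at all positive times. Apply the Feynman-Kac formula, stopping at time $1$ or on reaching a fixed small level $\rho_0$. It shows that $\chi$ extends to a positive continuous function at $\rho=0$. This extension is $\mathcal F$.

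Now let $N\to\infty$, then $\epsilon\to0$ and $M\to\infty$ in \eqref{up} and \eqref{low}. We get $\chi_N(X,s)\to\mathcal F(s)$ locally uniformly.
\end{proof}

\subsection{The Gaussian ensembles}

\begin{lemma}\label{gauss}
For $g=\theta$, the function $\mathcal F$ is a constant multiple of $F_{2/\theta}$.
\end{lemma}

\begin{proof}
Take the Gaussian ensemble of index $2/\theta$, a wall at $u$, and $y_j=u-\mu_j$. Define
\[
\psi_N=e^{-(x+u)^2/4}\,\E\Big[\prod_j(x+y_j)1_{y_j\ge0}\Big],\qquad S(x)=\sum_j\frac1{x+y_j}-\frac{x+u}2 .
\]
Let $\E_x$ be the average with the weight inside this expectation. We integrate by parts along the vector field $\sum_j\frac{y_j}{y+y_j}\partial_{y_j}$, which vanishes at the wall. We use
\[
\frac{y_j(y_j-u)}{y+y_j}=(y_j-u)-y+\frac{y(y+u)}{y+y_j},\qquad\theta\partial_u\ln\psi_N=\E_x\sum_j(y_j-u)-\theta\,\frac{x+u}2 .
\]
With $N'=N+\frac12$, the result is the exact identity
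\[
\theta\,\partial_u\ln\psi_N=\E_x\mathcal T(x,y)-y\big[(y+u)^2/4-N'\big].
\]
Set $u=2\sqrt{N'}+N'^{-1/6}s$ and measure $x,y$ in units of $N'^{-1/6}$. This gives (A) and (B), with $V_N=x\,\mathsf w(x+s)$ and $\mathsf w(\xi)=\xi+\frac14N'^{-2/3}\xi^2$.

For $\phi_N$ take the same average without the wall. It is the $N$th Hermite function, it depends only on $x+s$, and it solves $\phi_N''=\mathsf w\phi_N$. So it satisfies the two equations in (D) exactly. Comparison in the Riccati equation gives $-\sqrt{\mathsf w}-1\le\tilde m\le-\sqrt{\mathsf w}$ for $x+s\ge1$. After multiplying $\psi_N$ and $\phi_N$ by a common constant, $\phi_N$ tends to $2\sqrt\pi\,{\rm Ai}(x+s)$, which is asymptotic to $\phi$.

The ratio $\chi_N$ is a rational function of $x$, with limit $\Pb(\mu_{\max}\le u)$ at infinity. For each $N$ choose $x_0$ small enough and $X$ large enough. Then (C) and (D) hold, and $\chi_N(X,s)=(1+o(1))\Pb(\mu_{\max}\le u)$. Proposition \ref{crit} and the convergence theorem of \cite{RRV} prove the lemma.
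\end{proof}

\section{Double scaling limit and Tracy-Widom distributions}\label{sec:ds}

We return to the lattice model and define
\begin{equation}\label{psiN}
\psi_N=\frac{e^{-s\sqrt X}}{Z^{\rm reg}}\sum_\lambda W(\lambda)D_x(\lambda).
\end{equation}
We regard it as a function of $x$ and $\hat s=s-\omega$, and we check (A)--(D) in these variables.

\subsection{The equation for the average characteristic polynomial}

Let $x,y\in[x_0,X]$ and $z_0^2=Y_y$. Choose the kernel
\[
k(z)=k_{z_0}(z)\,\nu(z)\,\frac{z^2-Y_x}{z^2-Y_X}.
\]
By \eqref{tau} it satisfies $k(z)=\tau(z)k(-z)$. So $\E_xP[k]$ is negligible, by \eqref{ibp} with $\Phi=1$. On $\Gamma_2$ we have $k/k_{z_0}=1+O(Xn^{-5/3})$. The residue theorem therefore gives
\begin{equation}\label{loop}
\E_x\mathcal A(z_0)=\E_x\frac1{2\pi i}\oint_{\mathcal C}kK\,dz+O_\prec(Xn^{-5/3}),
\end{equation}
where $\mathcal C$ surrounds the poles of $k$ inside $\Gamma_2$ and no pole of $K$.

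Put $\xi=(b^2-z^2)/L^2$. We take for $\mathcal C$ the preimage of the boundary of the rectangle $x_0/2\le{\rm Re}\,\xi\le2X$, $|{\rm Im}\,\xi|\le1$. It is symmetric under $z\mapsto-z$, has length at most $X^CL$, and covers that boundary twice. On $\mathcal C$ the function $K$ is polynomially bounded by \eqref{herg}, and $|z|/L^2=O(\sqrt X/L)$.

Write $\bar S(\xi)=L^2\sigma(Y_\xi)$, which is $O_\prec(X^C)$. Expanding \eqref{sig} gives
\[
\frac{1+e^{U(z-\delta)}}{z-\delta}=-\frac2{L^2}\Big[\bar S+\frac z{L^2}\big(\bar S^2+2\delta\bar S'\big)+O_\prec(X^CL^{-2})\Big].
\]
The other factors are
\begin{align*}
\varpi(z)&=-L^2\Big[\xi+\frac{\Pi-b^2}{L^2}+(g-\theta)\frac z{L^2}\Big],\\
k(z)&=\frac2{L^2(y-\xi)H(z)}\Big[1+\frac{\theta z}{L^2}\Big(\frac1{\xi-x}-\frac1{\xi-X}\Big)+O(X^CL^{-2})\Big].
\end{align*}
The part of $kK$ that is even in $z$ integrates to zero. In the odd part we may replace $H$ by $1$, $\bar S$ by $S$ and $(\Pi-b^2)/L^2$ by $0$, using \eqref{Gloc} and \eqref{mid}. Since $2z\,dz=-L^2d\xi$, we find, up to $O_\prec(X^C/L)$,
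\begin{multline*}
\frac{L^2}4\oint_{\mathcal C}\frac{kK\,dz}{2\pi i}=\oint\Big[\xi S^2+(1-\theta)\xi S'+(g-\theta)S\\
+\theta\,\xi S\Big(\frac1{\xi-x}-\frac1{\xi-X}\Big)\Big]\frac{d\xi}{2\pi i(\xi-y)} .
\end{multline*}
By Cauchy's formula the right side is
\[
\mathcal T(x,y)-\theta\,\frac{XS(X)-yS(y)}{X-y}.
\]

All exponents $C$ so far are independent of $\epsilon_0$. We now fix $\epsilon_0$ so small that $X^Cn^{-1/3}\le n^{-1/4}$ for each of them. From \eqref{Sdef} and \eqref{psiN},
\[
\theta\partial_s\ln\psi_N=\E_x\mathcal M-\theta\sqrt X+O(Xn^{-1/3}).
\]
Insert \eqref{AM} and \eqref{div} into \eqref{loop}. This proves (A), with
\[
V_N(y,\hat s)=y(y+\hat s)-\frac{\theta y}{\sqrt X+\sqrt y}.
\]

\subsection{Proof of Theorems \ref{T1} and \ref{T3}}

Condition (B) is clear. For (D) take
\[
\phi_N=\phi(x,\hat s)\,\big(1+\sqrt{x/X}\big)^\theta .
\]
Its logarithmic derivative is $-\sqrt x-\hat s/(2\sqrt x)+O(1/x)$, and direct substitution verifies the equation in (D). Also $m(X)=\E_XS(X)=-\sqrt X+o(1)$ by Section \ref{sec:rig}.

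It remains to check (C). Take $y=1$ in (A) and use \eqref{Sb}. This gives $|\partial_s\ln\psi_N|\le\sqrt X$ for $x\le\frac12$. By \eqref{apde},
\begin{equation}\label{flux}
|(x^g\psi_N')'|\le C\sqrt X\,x^{g-1}\psi_N\qquad(x_0\le x\le\tfrac12).
\end{equation}
Let $\Psi$ be the maximum of $\psi_N$ on $I=[x_0,x_0+1/X]$. Write $D_x$ as the product of $\prod_{y_k\le1}(x+y_k)$ and a second factor. The first factor is increasing and convex. Outside a $\Pb_{x_0}$-negligible event, \eqref{Sb} shows that the second factor has logarithmic derivative at most $X$ in absolute value on $[0,1]$. Hence
\[
|\partial_xD_{x_0}|\le CX\big(D_{x_0}+D_{x_0+1/X}\big)
\]
outside that event. Since $S(x_0)$ is polynomially bounded, it follows that $|\psi_N'(x_0)|\le CX\Psi$.

Now \eqref{flux} gives $|\psi_N'(x)|\le C[X(x_0/x)^g+\sqrt X]\Psi$ on $I$. The oscillation of $\psi_N$ on $I$ is therefore at most $C[(x_0X)^{g_*}+X^{-1/2}]\Psi=o(\Psi)$. So $\Psi\le2\psi_N(x_0)$ and $|m(x_0)|\le CX$. Since $x_0^{g_*}=X^{-2}$, condition (C) holds.

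Proposition \ref{crit} now applies along every sequence of allowed parameters $(N,b)$. Together with Lemmas \ref{uniq} and \ref{gauss}, it proves Theorem \ref{T3}. Finally $D_X=1$, so $\chi_N(X,\hat s)$ is $Z/Z^{\rm reg}$ times a constant independent of $s$. This proves Theorem \ref{T1}. The uniformity in $b$ follows because the sequence was arbitrary. \qed

\subsection{Proof of Theorem \ref{T2}}

Let $g=\theta$, $F=F_{4/\beta}$ and $\Pb=\Pb_X$. Now $\varpi(z)=z^2-(b+\delta)^2$ is even, so it cancels from \eqref{rev}. The rest of $K$ depends only on the holes. Hence $W(\lambda)$ depends only on $n$, $A$ and the nonzero rows of $\lambda$.

Write $Z_j=Z_{N-j,\,b+\theta j}$. All these models have the same $n$ and the same $Z^{\rm reg}$. The probability of at least $j$ empty rows is $Z_j/Z_0$. For $j=\lceil rL/\theta\rceil$, Theorem \ref{T1} gives
\begin{equation}\label{quot}
\frac{Z_j}{Z_0}=\kappa_N\frac{F(s-r^2)}{F(s)}(1+o(1)),
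\end{equation}
with $\kappa_N$ independent of $s$. The left side is at most $1$, so taking $s$ large gives $\limsup\kappa_N\le1$. For the opposite inequality we show that, for large $s$, there are usually at least $j$ empty rows.

Consider any model with $g=\theta$ and $b=O(L)$, and take $z_0=b+\delta$. The function
\[
k_{z_0}K=\frac{2\,(1+e^{U(z-\delta)})}{(z-\delta)H(z)}
\]
has the poles of $K$, and one more pole, at $z_0$, exactly when $\lambda_N\ge1$. In that case the first hole is $[b,b+1]$. Let $\sigma_1$ be $\sigma$ with this hole removed. By \eqref{sig} the additional residue is
\[
\frac{4\,e^{2b\sigma_1(b^2)}}{(2b+1)H(z_0)} .
\]
Proposition \ref{rig} gives $\sigma_1(b^2)\ge\sigma(-L^2)-L^{-2}=O_\prec(L^{-2})$. So this positive residue is at least $3/(2b+1)$ outside a negligible event. The kernel is even and $\tau=1$, so $\E P[k_{z_0}]$ is negligible by \eqref{ibp}. With \eqref{AM} we obtain
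\[
\Pb(\lambda_N\ge1)\le\frac{2b+1}3\cdot\frac4{L^2}\Big(\theta\,\partial_s\ln\frac Z{Z^{\rm reg}}+o(1)\Big).
\]

Apply this to the models $Z_i$ with $i<j$. For each of them the left side is $1-Z_{i+1}/Z_i$. Sum over $i$, integrate over $s\in[s_1,s_1+1]$, and use Theorem \ref{T1}. The result is
\[
\limsup_{N\to\infty}\int_{s_1}^{s_1+1}\Big(1-\frac{Z_j}{Z_0}\Big)ds\le-Cr^2\ln F(s_1-r^2),
\]
where $C$ depends only on $\theta$. The right side tends to $0$ as $s_1\to\infty$. Since $F(s-r^2)\le F(s)$, equation \eqref{quot} now gives $\liminf\kappa_N\ge1$. \qed

\section{Conclusion}\label{sec:concl}

We have shown that the $\beta$-deformed Yang-Mills sum of type $BC$ has a double scaling limit for every $\beta>0$. For the Grassmannian boundary parameter, this limit is the Tracy-Widom law of index $4/\beta$. The lattice gas and the Gaussian ensemble with a wall are governed in the limit by the same equation \eqref{PDE}, and the partition function is read off from its admissible solution at $x=\infty$. No determinant is needed.

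The reflection symmetry of type $BC$ was used in an essential way. It makes the characteristic polynomial of the holes positive on the imaginary axis, so that it can serve as a change of measure. For the $\beta$-deformation of $U(N)$ on the sphere this polynomial is complex, and our error estimates do not apply. We expect that model to be governed by a member of the same family $\mathcal F_{\theta,g}$, but we have not proved it. The value of $C_{N,b}$ also remains open, as does the joint law of the holes beyond the first one.

\end{document}
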